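\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\usepackage[letterpaper,hmargin=1.0in,vmargin=1.0in]{geometry}
\parskip\smallskipamount

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title[Monotonicity of moments of $\beta$-Laguerre ensembles]{On the monotonicity of moments of rectangular $\beta$-Laguerre ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the normalized $k$-th moment of the $\beta$-Laguerre ensemble changes with the dimension, for arbitrary $\beta>0$ and shape parameter $\alpha\ge0$. We prove that it decreases for every $k\in(0,1)$ if and only if $\alpha\ge \frac1\beta-\frac12$, that it increases for every $k\in(0,1)$ if and only if $\alpha=0$ and $\beta\le1$, and that it decreases for every real $k>2$ if and only if $\beta\le 2$. The case $k=\frac12$ is the average singular value. This extends results of Baslingker and Dan and of Hutn\'{\i}k for $\beta=2$, and of Hutn\'{\i}k for $\beta=1$, $k=\frac12$. The proof replaces the moment recurrence of the unitary case by inequalities for general $\beta$.
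\end{abstract}
\maketitle

\section{Introduction and main result}

Fix $\beta>0$ and $\alpha\ge0$, and for $n\ge1$ put $m=n+\alpha$. The $\beta$-Laguerre ensemble consists of $n$ positive random variables with joint density proportional to
\begin{equation}\label{eq:density}
\prod_{i=1}^n\lambda_i^{\frac\beta2(\alpha+1)-1}e^{-\frac\beta2\lambda_i}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
\end{equation}
For $\beta=1,2,4$ and integer $\alpha$, these are the squared singular values of an $n\times m$ matrix with independent standard real, complex or quaternion Gaussian entries, normalized by $\E|X_{ij}|^2=1$. For $k>0$ set
\[
Q_k(n)=\E\sum_{i=1}^n\lambda_i^k,\qquad C_k(n)=\frac{Q_k(n)}{n^{k+1}},\qquad Q_k(0)=0 .
\]
Thus $C_{1/2}(n)$ is the normalized average singular value.

In their work on the little Grothendieck problem, Bandeira, Kennedy and Singer \cite[Conjecture 8]{BKS16} predicted that, for $\alpha=0$, the sequence $C_{1/2}(n)$ decreases when $\beta=2$ and increases when $\beta=1$. Hutn\'{\i}k confirmed both statements \cite{H1,H2}. For $\beta=2$, Baslingker and Dan \cite[Theorem 1.1]{BD26} and Hutn\'{\i}k \cite{H1} went on to treat all real $k>0$. They showed that $C_k(n)$ decreases for $k\in(0,1)\cup(2,\infty)$, and that for $k\in(1,2)$ it increases if $\alpha=0$ and decreases if
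\[
\alpha>\alpha_0(k):=\frac{k(k+1)}{2^{k+1}-2}-1 .
\]
The transition in $\alpha$ is analysed further in \cite{H1}, and sharp bounds for $(\beta,\alpha,k)=(2,0,\frac12)$ are due to Abreu and Patil \cite{AP26}. For $\beta=1$ and $k=\frac12$, Hutn\'{\i}k \cite{H2} also proved that the sequence decreases when $\alpha\ge1$. The other moments of the orthogonal and symplectic ensembles are raised as a question at the end of \cite{H1}.

We consider all $\beta>0$ and all $\alpha\ge0$. Parts (1)--(4) below determine exactly the parameters for which a given monotonicity holds throughout a range of $k$.

\begin{theorem}\label{thm:main}
Let $\beta>0$ and $\alpha\ge0$. The sequence $(C_k(n))_{n\ge1}$ is
\begin{enumerate}
\item strictly decreasing for every $k\in(0,1)$ if and only if $\alpha\ge\frac1\beta-\frac12$;
\item strictly increasing for every $k\in(0,1)$ if and only if $\alpha=0$ and $\beta\le1$;
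\item strictly decreasing for every $k\in(2,\infty)$ if and only if $\beta\le2$;
\item strictly increasing for every $k\in(1,2)$ if and only if $\alpha=0$ and $\beta\ge2$;
\item strictly decreasing for a given $k\in(1,2)$ if $\beta\le1$, or if $\beta\le2$ and $\alpha>\alpha_0(k)$.
\end{enumerate}
\end{theorem}

The orders $k=1,2$ are explicit, see \eqref{eq:low}. At $\beta=2$ we recover the theorem of \cite{BD26}. At $\beta=1$, part (1) lowers the condition $\alpha\ge1$ of \cite{H2} to $\alpha\ge\frac12$, and part (2) contains the real case of the conjecture. The thresholds in (1)--(4) refer to whole ranges of $k$; we do not determine the threshold for a single fractional $k$. The conditions in (5) are only claimed to be sufficient.

Throughout, we write
\[
\theta=\frac\beta2,\qquad b=\frac1\theta-1,\qquad
L(a)=\psi(\theta a+\theta)-\psi(\theta a)=\int_0^1t^{\theta a-1}\frac{1-t^\theta}{1-t}\,dt ,
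\]
where $\psi=\Gamma'/\Gamma$. We also put $\Delta Q_k(n)=Q_k(n+1)-2Q_k(n)+Q_k(n-1)$ and
\[
r_k(n)=\Delta Q_k(n)-\frac{k(k+1)}{nm}\,Q_k(n).
\]
For $\beta=2$, the recurrence of Cunden, Mezzadri, O'Connell and Simm \cite{CMOS19} says that $r_k(n)=0$. It underlies \cite{AP26,BD26,H1}, and it fails for $\beta\ne2$. The following substitute is proved in Section \ref{sec:proof}.

\begin{proposition}\label{prop:rec}
Let $\alpha\ge0$ and $n\ge1$.
\begin{enumerate}
\item[(a)] Let $k\in(0,1)\cup(1,2)$. If $\beta\ge2$, then $r_k(n)/(1-k)\le0$. If $\beta\le2$, then
\[
\frac{r_k(n)}{1-k}\ge\frac{k\,b\,Q_k(n)}{2m(m+1)(m+1+b)}\ge0 .
\]
\item[(b)] If $\beta\le2$ and $k\in(0,1)$, then $\Delta Q_k(n)\le k(k+1)L(m)Q_k(n)/n$.
\item[(c)] If $\beta\le2$ and $k>2$, then $r_k(n)\le0$.
\item[(d)] Let $\beta\le2$, $k\in(0,1)\cup(1,2)$ and $\rho=1/\E B^k$, where $B\sim\mathrm{Beta}(\theta(1+\alpha),\theta)$. Then
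\[
(1-k)\Big[Q_k(2)-\big(2+(k+1)(\rho-1)\big)Q_k(1)\Big]\ge0 .
\]
\item[(e)] For every $\beta>0$ and every integer $k\ge2$, as $n\to\infty$,
\[
C_k(n)\to\frac1{k+1}\binom{2k}k,\qquad \frac{r_k(n)}{n^{k-2}}\to-kb\left(\frac{4^k}2-\binom{2k}k\right).
\]
\end{enumerate}
\end{proposition}

For $\beta\le2$ and $k\in(0,1)$, parts (a) and (b) give
\[
\frac1m\le\frac{n\,\Delta Q_k(n)}{k(k+1)Q_k(n)}\le L(m).
\]
By \eqref{eq:low} and \eqref{eq:ell}, the two bounds are the limits of the ratio as $k\to1$ and $k\to0$, so both are optimal in every dimension. Part (e) restates the known $1/n$ correction to the moments (see \cite{FRW17}), and is included for completeness.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with the reduction used in \cite{AP26,BD26,H1}. Let
\[
h_k(x)=(1+x)^{k+1}+(1-x)^{k+1}-2,\qquad f_k(x)=h_k(x)-k(k+1)x^2 .
\]
We have $f_k(0)=f_k'(0)=0$ and $f_k''(x)=k(k+1)\big((1+x)^{k-1}+(1-x)^{k-1}-2\big)$. So on $(0,1]$ the function $f_k$ is positive for $k\in(0,1)\cup(2,\infty)$ and negative for $k\in(1,2)$. Define
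\begin{equation}\label{eq:delta}
\delta_n=h_k(1/n)Q_k(n)-\Delta Q_k(n)=\left(f_k(1/n)+\frac{k(k+1)\alpha}{n^2m}\right)Q_k(n)-r_k(n).
\end{equation}
The sequence $(n+1)^{k+1}Q_k(n)-n^{k+1}Q_k(n+1)$ vanishes at $n=0$ and has increments $n^{k+1}\delta_n$. Hence
\begin{equation}\label{eq:telescope}
\big(n(n+1)\big)^{k+1}\big(C_k(n)-C_k(n+1)\big)=\sum_{i=1}^ni^{k+1}\delta_i .
\end{equation}
Thus $C_k$ is strictly decreasing if all $\delta_n>0$, and strictly increasing if all $\delta_n<0$. We also use three standard formulas, which follow from \eqref{eq:traces} below:
\begin{gather}
Q_1(n)=nm,\qquad Q_2(n)=nm(n+m+b),\label{eq:low}\\
C_k(n)=1+k\ell_n+o(k)\quad(k\to0),\qquad \ell_n=\frac1n\sum_{i=1}^n\psi(\theta(i+\alpha))-\log(\theta n).\label{eq:ell}
\end{gather}

\emph{Part (1).} Let $k\in(0,1)$. If $\beta\ge2$, then $r_k(n)\le0$ by (a), so $\delta_n>0$. Suppose that $\beta<2$ and $\alpha\ge\frac1\beta-\frac12$, that is, $\theta\alpha\ge(1-\theta)/2$. With $t=e^{-2x}$,
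\[
t^{\theta\alpha}\,\frac{1-t^\theta}{1-t}\le t^{(1-\theta)/2}\,\frac{1-t^\theta}{1-t}=\frac{\sinh\theta x}{\sinh x}\le\theta .
\]
Integrating against $t^{\theta n-1}$ gives $L(m)\le1/n$. By (b), $\delta_n\ge f_k(1/n)Q_k(n)>0$.

For the converse, $\psi(x)=\log x-\frac1{2x}+O(x^{-2})$ and Stirling's formula give
\[
\ell_n=-1+\Big(\alpha+\frac12-\frac1\beta\Big)\frac{\log n}n+O\Big(\frac1n\Big).
\]
If $\alpha<\frac1\beta-\frac12$, then $\ell_n$ tends to $-1$ from below, so $\ell_{n+1}>\ell_n$ for some $n$. For this $n$ and all small $k$ we get $C_k(n+1)>C_k(n)$.

\emph{Part (3).} If $\beta\le2$ and $k>2$, then $\delta_n>0$ by (c). For integer $k\ge2$, part (e) and $f_k(x)=O(x^4)$ give
\[
\frac{\delta_n}{kn^{k-2}}\to(\alpha-b)\binom{2k}k+\frac b2\,4^k .
\]
If $\beta>2$, then $b<0$ and this limit is negative for large $k$. For such $k$ the sum in \eqref{eq:telescope} tends to $-\infty$, so $C_k$ is eventually increasing.

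\emph{Part (4).} If $\alpha=0$, $\beta\ge2$ and $k\in(1,2)$, then $r_k(n)\ge0$ by (a), so $\delta_n<0$. Conversely, if $C_k$ increases for all $k\in(1,2)$, then $C_1$ and $C_2$ are nondecreasing by continuity in $k$. By \eqref{eq:low}, the first fact forces $\alpha=0$, and the second then forces $b\le0$.

\emph{Part (5) for $\beta\le2$ and $\alpha>\alpha_0$.} Here $r_k(n)\le0$ by (a), and we can argue as in \cite{BD26}. The binomial series shows that $h_k(x)/x^2$ is concave on $[0,1]$. It agrees at both endpoints with the convex function $k(k+1)/(1+\alpha_0x)$. Therefore $h_k(1/n)\ge k(k+1)/(n(n+\alpha_0))>k(k+1)/(nm)$, and $\delta_n>0$.

\emph{Parts (2) and (5) for $\beta\le1$.} Assume that either $k\in(0,1)$ and $\alpha=0$, or $k\in(1,2)$ and $\alpha\ge0$. We show that $(1-k)\delta_n<0$ for all $n$.

First let $n\ge2$, and put $\eta(x)=1/(2x(x+1)(x+2))$. Since $b\ge1$, part (a) gives $r_k(n)/(1-k)\ge k\eta(m)Q_k(n)$. The numbers $|\binom{k+1}l|$ decrease for $l\ge4$, and $(k+1)(2-k)\le\frac94$. Hence
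\[
|f_k(1/n)|\le\frac{2\,|\binom{k+1}4|}{n^2(n^2-1)}\le\frac{3k|1-k|}{16n^2(n^2-1)}<k|1-k|\,\eta(n),
\]
where the last step amounts to $3(n+2)<8n(n-1)$. For $k<1$ and $\alpha=0$ this proves $\delta_n<0$. For $k>1$ it gives
\[
\frac{\delta_n}{Q_k(n)}>\frac{k(k+1)\alpha}{n^2m}-k(k-1)\big(\eta(n)-\eta(m)\big)\ge0,
\]
because $\eta(n)-\eta(m)\le\eta(n)(1-n^3/m^3)\le3\alpha\eta(n)/m\le\alpha/(n^2m)$.

Now let $n=1$, so that $\delta_1=2^{k+1}Q_k(1)-Q_k(2)$. For $B_*\sim\mathrm{Beta}(\frac12,\frac12)$ we have
\[
\rho_*:=\frac1{\E B_*^k}=k\int_0^1\frac{t^{k-1}}{\sqrt{1-t}}\,dt=1+k\sum_{l\ge1}\binom{2l}l\frac{4^{-l}}{k+l}.
\]
As $\theta\le\frac12$, the law $\mathrm{Beta}(\theta,\theta)$ dominates $B_*$ in the convex order: the means agree and the ratio of the densities is convex. Also, the variable $B$ in (d) increases stochastically with $\alpha$. So $(1-k)(\rho-\rho_*)\ge0$ in both of our cases, and (d) yields
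\[
-(1-k)\delta_1\ge k(1-k)Q_k(1)\,G(k),\qquad G(k)=\sum_{l\ge1}\binom{2l}l4^{-l}\,\frac{k+1}{k+l}-2\int_1^2t^{k-1}dt .
\]
Each summand is concave in $k$ and the integral is strictly convex, so $G$ is strictly concave on $[0,2]$. The series equals $2\log2$ at $k=0$ and $2$ at $k=1$, so $G(0)=G(1)=0$. It follows that $(1-k)G(k)>0$, as required.

\emph{The converse in (2).} Letting $k\to1$ forces $\alpha=0$, as in part (4). Letting $k\to0$ then forces $\ell_2\ge\ell_1$, that is, $\psi(2\theta)-\psi(\theta)\ge2\log2$. The left side equals $\log2+\frac12\big(\psi(\theta+\frac12)-\psi(\theta)\big)$. It is strictly decreasing in $\theta$ and equals $2\log2$ at $\theta=\frac12$. Hence $\beta\le1$.
\end{proof}

\section{Proof of the recurrence inequalities}\label{sec:proof}

Put $a_{2i-1}=i+\alpha$ and $a_{2i}=i$ for $i\ge1$, so that $a_2=1$ and $a_{j+2}=a_j+1$. Let $g_1,g_2,\dots$ be independent gamma variables, where $g_j$ has shape $\theta a_j$ and rate $\theta$. Dumitriu and Edelman \cite[Theorem 3.4]{DE02} showed that \eqref{eq:density} is the law of the squared singular values of the $n\times n$ bidiagonal matrix with diagonal $\sqrt{g_{2n-1}},\dots,\sqrt{g_3},\sqrt{g_1}$ and subdiagonal $\sqrt{g_{2n-2}},\dots,\sqrt{g_2}$. In this model
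\begin{equation}\label{eq:traces}
\prod_i\lambda_i=\prod_{i=1}^ng_{2i-1},\qquad \sum_i\lambda_i=\sum_{j=1}^{2n-1}g_j,\qquad \sum_i\lambda_i^2=\sum_{j=1}^{2n-1}g_j^2+2\sum_{j=1}^{2n-2}g_jg_{j+1}.
\end{equation}

Let $J_j$ be the symmetric tridiagonal matrix of size $j+1$ with zero diagonal and off-diagonal entries $\sqrt{g_1},\dots,\sqrt{g_j}$. Let $\sigma_j$ be the set of squares of its positive eigenvalues. Then $\sigma_{2n-1}=\{\lambda_1,\dots,\lambda_n\}$. For $s>0$, the determinants
\[
Z_j(s)=\det(I+\mathrm i\sqrt s\,J_j)=\prod_{\lambda\in\sigma_j}(1+s\lambda)
\]
satisfy $Z_j=Z_{j-1}+sg_jZ_{j-2}$, with $Z_0=Z_{-1}=1$. Write $D=s\,\partial_s$ and define
\[
S_j=\frac{Z_j}{Z_{j-1}}-1,\qquad w_j=\frac{S_j}{1+S_j},\qquad p_j=D\log(1+S_j),\qquad P_j=\E\,D\log Z_j .
\]
All four vanish at $j=0$. For $j\ge1$ the recursion gives
\begin{equation}\label{eq:path}
S_j=sg_j(1-w_{j-1}),\qquad p_j=w_j(1-p_{j-1}),\qquad Dw_j=(1-w_j)p_j .
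\end{equation}
In particular $0<p_j<1$ and $p_j\le sg_j$. Let $\xi_j(x)$ be the number of points of $\sigma_j$ above $x$ minus the number of points of $\sigma_{j-1}$ above $x$. By Cauchy interlacing $\xi_j\in\{0,1\}$, and
\begin{equation}\label{eq:shift}
p_j=s\int_0^\infty\frac{\xi_j(x)\,dx}{(1+sx)^2},\qquad\int_0^\infty\xi_j(x)\,dx=g_j .
\end{equation}

The variable $S_j$ is a continued fraction with gamma coefficients. When the shapes are constant or alternate between two values, such fractions have explicit stationary laws, by work of Dyson \cite{D53} and of Letac and Seshadri \cite{LS83}; see also \cite{MTW07}. Our shapes grow linearly, and the law becomes explicit after conditioning on one auxiliary variable. Define $c_j=p_j/((1-p_j)S_j)$. By \eqref{eq:path},
\begin{equation}\label{eq:c}
p_j=\frac{c_jS_j}{1+c_jS_j},\qquad p_{j-1}=\frac{1-c_j}{1+c_jS_j}.
\end{equation}

\begin{lemma}\label{lem:law}
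Fix $s>0$ and $j\ge1$. Given $c_j=c$, the variable $S_j$ has density proportional to
\begin{equation}\label{eq:law}
x^{\theta a_j-1}(1+x)^{-\theta a_{j+1}}e^{-\theta x/s}(1+cx)^\theta,\qquad x>0 .
\end{equation}
Given $(c_j,S_{j+1})$, the variable $Y=S_j(1+S_{j+1})$ has density proportional to $y^{\theta a_j-1}e^{-\theta y/s}(1+\varepsilon y)^\theta$, where $\varepsilon=c_j/(1+S_{j+1})$.
\end{lemma}

\begin{proof}
For $j=1$, \eqref{eq:law} holds because $S_1=sg_1$, $c_1=1$ and $a_2=1$. Assume \eqref{eq:law} for some $j$. Given $c_j=c$ and $S_j=x$, the variable $S_{j+1}$ is gamma with shape $\theta a_{j+1}$ and rate $\theta(1+x)/s$. Its normalizing constant cancels the power of $1+x$ in \eqref{eq:law}. So, given $c_j=c$, the pair $(S_j,S_{j+1})$ has density proportional to
\[
x^{\theta a_j-1}\,t^{\theta a_{j+1}-1}\,e^{-\theta(x+t+xt)/s}\,(1+cx)^\theta .
\]
Substituting $y=x(1+t)$, we find that $(Y,S_{j+1})$ has density proportional to
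\[
y^{\theta a_j-1}e^{-\theta y/s}\cdot t^{\theta a_{j+1}-1}(1+t)^{-\theta a_j}e^{-\theta t/s}\cdot\Big(1+\frac{cy}{1+t}\Big)^\theta .
\]
This proves the second assertion for $j$. Next, $p_{j+1}=w_{j+1}(1-p_j)=t/(1+t+cy)$, so $c_{j+1}=1/(1+cy)$ and
\[
1+\frac{cy}{1+t}=(1+cy)\,\frac{1+c_{j+1}t}{1+t}.
\]
Since $a_j+1=a_{j+2}$, the density of $S_{j+1}$ given $(c_j,Y)$ is \eqref{eq:law} with $j+1$ and $c_{j+1}$ in place of $j$ and $c$. It depends on $(c_j,Y)$ only through $c_{j+1}$, which completes the induction.
\end{proof}

For $a>0$ and $p\in[0,1]$ define
\begin{equation}\label{eq:Lambda}
\Lambda_a(p)=\int_0^1t^{\theta a-1}\,\frac{1-(1-p+pt)^\theta}{1-t}\,dt=\frac1a\sum_{l\ge1}\frac{(1-\theta)_{l-1}}{(\theta a+1)_{l-1}}\,\frac{p^l}l ,
\end{equation}
where $(x)_l$ is the rising factorial. The series comes from the binomial theorem and the beta integral. We have $\Lambda_a(0)=0$, $\Lambda_a'(0)=1/a$ and $\Lambda_a(1)=L(a)$. The integral shows that $\Lambda_a$ is convex for $\beta\le2$ and concave for $\beta\ge2$.

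\begin{lemma}\label{lem:ident}
For all $\beta>0$, $s>0$ and $j\ge1$,
\begin{gather}
\E\log(1+S_{j+1})-\E\log(1+S_{j-1})=\E\,\Lambda_{a_j}(p_j),\label{eq:I}\\
P_j=a_{j+1}\E\,w_j,\qquad DP_j=a_{j+1}\E[(1-w_j)p_j],\label{eq:II}\\
(1+D)P_j=\E\big[a_{j+1}p_j+a_jp_{j+1}-b\,p_jp_{j+1}\big].\label{eq:III}
\end{gather}
If $\beta\le2$, then also
\begin{equation}\label{eq:IV}
\E\,\Lambda_{a_{j+1}}(p_{j+1})\le\E\big[w_j\big(L(a_j)-\Lambda_{a_j}(p_j)\big)\big].
\end{equation}
\end{lemma}

\begin{proof}
\emph{Proof of \eqref{eq:I}.} Let $X_A$ be gamma with shape $A$ and rate $\theta/s$, and let $H(y)=(1+\varepsilon y)^\theta$ for a fixed $\varepsilon>0$. For $0<d<A$, the variable $X_{A-d}$ has the law of $X_A$ times an independent $\mathrm{Beta}(A-d,d)$ variable. Thus
\[
\E H(X_A)-\E H(X_{A-d})=\frac{\Gamma(A)}{\Gamma(A-d)\Gamma(d)}\int_0^1t^{A-d-1}(1-t)^{d-1}\,\E[H(X_A)-H(tX_A)]\,dt .
\]
The last expectation is $O(1-t)$. Dividing by $d$ and letting $d\to0$ gives
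\[
\operatorname{Cov}\big(\log X_A,H(X_A)\big)=\int_0^1\frac{t^{A-1}}{1-t}\,\E[H(X_A)-H(tX_A)]\,dt .
\]
Take $A=\theta a_j$ and divide by $\E H(X_A)$. In the notation of Lemma \ref{lem:law}, the conditional law of $Y$ is the law of $X_A$ weighted by $H$. Moreover $H(tY)/H(Y)=(1-p_j+p_jt)^\theta$, by \eqref{eq:c} and $\varepsilon Y=c_jS_j$. Averaging over $\varepsilon$, we get $\E\log Y-\E\log(sg_j)=\E\Lambda_{a_j}(p_j)$. This is \eqref{eq:I}, because $Y=sg_j(1+S_{j+1})/(1+S_{j-1})$.

\emph{Proof of \eqref{eq:II} and \eqref{eq:III}.} Let $\chi=\chi(S_j,c_j)$ be smooth in $S_j$, with $\chi$ and $S_j\,\partial\chi/\partial S_j$ bounded. Integration by parts in \eqref{eq:law} gives
\begin{equation}\label{eq:ibp}
\E\Big[\Big(a_j-a_{j+1}w_j-\frac{S_j}s+p_j\Big)\chi+\frac{S_j}\theta\,\frac{\partial\chi}{\partial S_j}\Big]=0 .
\end{equation}
Take $\chi=1$ and use $\E S_j/s=a_j\E(1-w_{j-1})$. We obtain $\E p_j=a_{j+1}\E w_j-a_j\E w_{j-1}$. Summing over $j$ gives the first formula in \eqref{eq:II}, and the second follows from \eqref{eq:path}.

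Now apply \eqref{eq:ibp} at index $j+1$ with $\chi=p_j$. By \eqref{eq:c} we have $S_{j+1}\,\partial\chi/\partial S_{j+1}=-p_jp_{j+1}$, so
\[
\E[a_{j+1}p_j-b\,p_jp_{j+1}]=a_{j+2}\E[w_{j+1}p_j]+\E[S_{j+1}p_j]/s .
\]
The last term is $a_{j+1}\E[(1-w_j)p_j]=DP_j$. Since $w_{j+1}p_j=w_{j+1}-p_{j+1}$, the term before it is $P_{j+1}-a_{j+2}\E p_{j+1}=P_j-a_j\E p_{j+1}$. This proves \eqref{eq:III}.

\emph{Proof of \eqref{eq:IV}.} Write $S=S_{j+1}$, $c=c_{j+1}$, $A=\theta a_{j+1}$, $M=\theta a_{j+2}=\theta a_j+\theta$ and $\zeta=\theta/s$. We have $\zeta S/A=(1-w_j)g_{j+1}/a_{j+1}$, and $g_{j+1}$ is independent of $(w_j,p_j)$. So we may replace $w_j$ by $1-\zeta S/A$ on the right side of \eqref{eq:IV}.

Let $H(x)=(1+cx)^\theta$ and $H[x,y]=(H(y)-H(x))/(y-x)$. By \eqref{eq:c},
\[
H(S)(1-p_{j+1}+p_{j+1}t)^\theta=H(tS),\qquad H(S)(1-p_j+p_jt)^\theta=t^\theta H\Big(\frac{1+S}t-1\Big).
\]
The substitutions $t=x/S$ and $t=(1+S)/(1+y)$ in \eqref{eq:Lambda} therefore give
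\begin{align*}
H(S)\,\Lambda_{a_{j+1}}(p_{j+1})&=S^{1-A}\int_0^Sx^{A-1}H[x,S]\,dx,\\
H(S)\big(L(a_j)-\Lambda_{a_j}(p_j)\big)&=(1+S)^M\int_S^\infty(1+y)^{-M}H[S,y]\,dy .
\end{align*}
Condition on $c$, and use \eqref{eq:law} and Fubini's theorem. The right side of \eqref{eq:IV} minus its left side becomes a positive multiple of
\[
\int_0^\infty(1+y)^{-M}\int_0^yx^{A-1}\Big[\Big(1-\frac{\zeta x}A\Big)e^{-\zeta x}-e^{-\zeta y}\Big]H[x,y]\,dx\,dy .
\]
After an integration by parts, the inner integral equals
\[
-\frac1A\int_0^yx^A\big(e^{-\zeta x}-e^{-\zeta y}\big)\,\partial_xH[x,y]\,dx .
\]
For $\theta\le1$ the function $H$ is concave, so $\partial_xH[x,y]\le0$ and this is nonnegative.
\end{proof}

One more lemma is needed, for $k>2$ only. Let $\K$ be the set of functions $\Phi\ge0$ on $(0,\infty)$ for which $\kappa(\Phi)=\lim_{s\to0}\Phi(s)/s^2$ exists and is finite, and
\[
s\mapsto\frac{\kappa(\Phi)s^2-\Phi(s)}{s^3}
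\]
is completely monotone, that is, the Laplace transform of a positive measure. Every $\Phi\in\K$ satisfies $0\le\Phi\le\kappa(\Phi)s^2$. By dominated convergence, $\K$ is closed under integration against any positive measure for which $\kappa$ is integrable. It is also closed under rescaling of $s$.

\begin{lemma}\label{lem:K}
Let $\xi:[0,\infty)\to[0,1]$ be measurable with compact support, and let $q(s)=s\int_0^\infty\xi(x)(1+sx)^{-2}dx$. Then $q^2/(1-q)\in\K$, with $\kappa=(\int\xi)^2$.
\end{lemma}

\begin{proof}
Put $q_y(s)=s\int_0^y\xi(x)(1+sx)^{-2}dx$, which is less than $1$. Differentiating in $y$ gives
\[
\frac{q^2}{1-q}=\int_0^\infty\xi(y)\Phi_y\,dy,\qquad\Phi_y(s)=\frac s{(1+sy)^2}\Big(\frac1{(1-q_y(s))^2}-1\Big).
\]
Here $\kappa(\Phi_y)=2\int_0^y\xi$. It suffices to show that $\Phi_y\in\K$, and by scaling we may take $y=1$.

For $\operatorname{Re}z>0$ define
\[
U(z)=\int_0^\infty\frac{\xi(1/(1+t))}{(z+t)^2}\,dt,\qquad U^*(z)=\int_0^\infty\frac{1-\xi(1/(1+t))}{(z+t)^2}\,dt .
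\]
Then $U+U^*=1/z$. At $z=1+s$ we have $q_1=sU$ and $1-q_1=U+zU^*$.

We claim that $|U-U^*|\le|U+U^*|$. This is clear for real $z$, so by symmetry let $\vartheta=\arg z\in(0,\pi/2)$. The substitution $\phi=\arg(z+t)$ turns $dt/(z+t)^2$ into $e^{-2\mathrm i\phi}d\phi/\operatorname{Im}z$ on $(0,\vartheta)$. Hence
\[
|U-U^*|\le\frac1{\operatorname{Im}z}\,\max_{\gamma}\int_0^\vartheta|\cos(2\phi-\gamma)|\,d\phi=\frac{\sin\vartheta}{\operatorname{Im}z}=\frac1{|z|},
\]
as claimed. The same substitution shows that $\operatorname{Im}U^*<0$ for such $z$, unless $U^*\equiv0$. So either $U^*\equiv0$, or $U^*$ has no zeros and $\operatorname{Re}(U/U^*)\ge0$.

In both cases $W=U^*/(U+zU^*)$ is analytic with nonnegative real part for $\operatorname{Re}z>0$, and real for real $z$. By Cauer's theorem \cite{C32}, any such function has the form
\[
W(z)=az+\int_{[0,\infty)}\frac z{z^2+\omega^2}\,\nu(d\omega)
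\]
with $a\ge0$ and a positive measure $\nu$. Since $zW(z)\le1$ for $z>0$, we have $a=0$ and $\nu$ has mass at most $1$. Thus $f(t)=1-\int\cos(\omega t)\,\nu(d\omega)$ takes values in $[0,2]$. Its Laplace transform is $\hat f(z)=1/z-W(z)$.

At $z=1+s$ we get $1/(z(1-q_1))=1/z+s\hat f(z)$. With $F(t)=2\int_0^tf$, this gives
\[
\Phi_1(s)=s^2\hat F(1+s)+s^3\hat f(1+s)^2 .
\]
Therefore $\kappa(\Phi_1)=\hat F(1)$ and
\[
\frac{\kappa(\Phi_1)s^2-\Phi_1(s)}{s^3}=\int_0^\infty e^{-st}\Big[\int_t^\infty e^{-x}F(x)\,dx-e^{-t}(f*f)(t)\Big]dt .
\]
As $0\le f\le2$, the function $F$ is nondecreasing and $f*f\le F$. So the bracket is nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rec}]
Let $F_n(s)=\E\log Z_{2n-1}(s)=\E\sum_i\log(1+s\lambda_i)$, with $F_0=0$. These functions are smooth on $[0,\infty)$. Put $u=p_{2n}$ and $v=p_{2n-1}$. Adding \eqref{eq:I} for $j=2n-1$ and $j=2n$, and using \eqref{eq:II} and \eqref{eq:III} for $j=2n-1$, we obtain
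\begin{align}
\Delta F_n:=F_{n+1}-2F_n+F_{n-1}&=\E[\Lambda_n(u)+\Lambda_m(v)],\label{eq:F1}\\
(D+D^2)F_n&=n\,\E[w_{2n-1}+(1-w_{2n-1})v]=\E[mu+nv-b\,uv].\label{eq:F2}
\end{align}
Hence, with $\tilde\Lambda_a(p)=\Lambda_a(p)-p/a$,
\begin{equation}\label{eq:R}
R_n:=\Delta F_n-\frac{(D+D^2)F_n}{nm}=\E\Big[\tilde\Lambda_n(u)+\tilde\Lambda_m(v)+\frac{b\,uv}{nm}\Big].
\end{equation}
In particular $R_n(s)=O(s^2)$ as $s\to0$.

For non-integer $k>0$ let $N=\lfloor k\rfloor$, let $T_N$ denote the Taylor polynomial of degree $N$ at $0$, and put
\[
\M_k\Phi=\frac{k\sin\pi k}\pi\int_0^\infty\big(\Phi(s)-T_N\Phi(s)\big)\,s^{-k-1}ds .
\]
The classical Mellin transform of $\log(1+s)$ gives $\M_k[D^l\log(1+s\lambda)]=k^l\lambda^k$ for $l=0,1,2$. By Fubini's theorem,
\[
\M_kD^lF_n=k^lQ_k(n),\qquad\M_kR_n=r_k(n).
\]
For $k\in(0,1)$ the map $\M_k$ preserves inequalities between functions vanishing at $0$. For $k\in(1,2)$ it reverses inequalities between functions that are $O(s^2)$ at $0$.

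\emph{Part (a).} If $\beta\ge2$, all three terms in \eqref{eq:R} are nonpositive, and we apply $\M_k$. Let $\beta\le2$. The series \eqref{eq:Lambda} has nonnegative coefficients, so
\[
\tilde\Lambda_a(p)\ge\gamma_ap^2,\qquad\gamma_a=\frac b{2a(a+1+b)} .
\]
Since $\gamma_n\ge\gamma_m$ and $b/(nm)\ge2\gamma_m$, we get $R_n\ge\gamma_m\E(u+v)^2$. By interlacing,
\[
(1-D)P_j=\E\sum_{\lambda\in\sigma_j}\Big(\frac{s\lambda}{1+s\lambda}\Big)^2
\]
is nondecreasing in $j$. With $w=w_{2n}$ we have $u=w(1-v)$, and so $w\le u+v$. Now \eqref{eq:II} gives
\[
(D-D^2)F_n\le(1-D)P_{2n}=(m+1)\E[w(u+v)]\le(m+1)\E(u+v)^2 .
\]
Thus $R_n\ge\gamma_m(D-D^2)F_n/(m+1)$. Both sides are $O(s^2)$, and $\M_k(D-D^2)F_n=k(1-k)Q_k(n)$. This proves (a).

\emph{Part (b).} Convexity gives $\Lambda_m(v)\le L(m)v$. By \eqref{eq:F1}, \eqref{eq:IV} with $j=2n-1$, and \eqref{eq:F2},
\[
\Delta F_n\le\E\big[w_{2n-1}L(m)+(1-w_{2n-1})\Lambda_m(v)\big]\le\frac{L(m)}n\,(D+D^2)F_n .
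\]
Apply $\M_k$.

\emph{Part (c).} By continuity we may assume that $k$ is not an integer. If $\beta=2$, then $R_n=0$, so let $\beta<2$. Let $V$ be the product of a uniform variable on $(0,1)$ and an independent $\mathrm{Beta}(1-\theta,\theta a+\theta)$ variable. The series \eqref{eq:Lambda} says that
\[
\tilde\Lambda_a(p)=\frac1a\,\E\Big[\frac1V\cdot\frac{(Vp)^2}{1-Vp}\Big].
\]
By \eqref{eq:shift} and Lemma \ref{lem:K} with $\xi=V\xi_j$, every realization of $s\mapsto\tilde\Lambda_a(p_j)$ lies in $\K$, with $\kappa=\gamma_ag_j^2$.

By \eqref{eq:shift}, the functions $u/s$ and $v/s$ are completely monotone. So $uv/s^2=\int e^{-st}\mu(dt)$ for a positive measure $\mu$ of mass $g_{2n-1}g_{2n}$. Since $(1-e^{-st})/s$ is completely monotone, $uv\in\K$ as well. Taking expectations in \eqref{eq:R} gives $R_n\in\K$.

Thus $R_n=\kappa s^2-s^3\varphi(s)$, where $\varphi$ is completely monotone and smooth on $[0,\infty)$. Since $N\ge2$,
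\[
R_n-T_NR_n=-s^3(\varphi-T_{N-3}\varphi),\qquad T_{-1}:=0 .
\]
By Taylor's theorem, $(-1)^N(\varphi-T_{N-3}\varphi)\ge0$. As $\sin\pi k$ has sign $(-1)^N$, we conclude that $r_k(n)=\M_kR_n\le0$.

\emph{Part (d).} Put $x_j=\M_k\E\log(1+S_j)$. Then $x_1=\E g_1^k=Q_k(1)$ and $x_1+x_2+x_3=Q_k(2)$. Also $x_1+x_2=\E(g_1+g_2)^k=\rho x_1$, because $g_1/(g_1+g_2)$ has the law of $B$ and is independent of $g_1+g_2$. By \eqref{eq:I} with $j=2$,
\[
\E\log(1+S_3)-\E\log(1+S_1)-D\,\E\log(1+S_2)=\E\tilde\Lambda_1(p_2).
\]
The right side is nonnegative and $O(s^2)$. Hence $(1-k)(x_3-x_1-kx_2)\ge0$, which is (d).

\emph{Part (e).} Write $[s^k]$ for the Taylor coefficient at $0$. Then
\[
[s^k](D+D^2)F_n=(-1)^{k-1}(k+1)Q_k(n),\qquad[s^k]R_n=(-1)^{k-1}r_k(n)/k .
\]
By \eqref{eq:path}, for $l\le j$ the coefficient $[s^l]p_j$ is a homogeneous polynomial of degree $l$ in $g_j,\dots,g_{j-l+1}$, and this polynomial does not depend on $j$. For each fixed $i$, $g_{2n-i}/n\to1$ with all moments. So $n^{-l}[s^l]u$ and $n^{-l}[s^l]v$ converge with all moments to $[s^l]p$, where
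\[
p(s)=\tfrac12\big(1-(1+4s)^{-1/2}\big)
\]
is the stationary solution of \eqref{eq:path} with all $g_j=1$. The first limit in (e) now follows from \eqref{eq:F2}.

In \eqref{eq:Lambda}, the terms with $l>k$ contribute $O(s^{k+1})$ to $R_n$. For $a\in\{n,m\}$, the coefficient with $l=2$ is $b/(2n^2)+O(n^{-3})$, and those with $3\le l\le k$ are $O(n^{-3})$. Hence \eqref{eq:R} gives
\[
n^{2-k}[s^k]R_n\to2b\,[s^k]p^2=(-1)^kb\left(\frac{4^k}2-\binom{2k}k\right),
\]
which is the second limit.
\end{proof}

\end{document}
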